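# Accelerating CCA to the Square Root of Its Own Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and Li [1] compute the top-$k$ canonical subspaces with about $k\sqrt\kappa/\Delta$ products with the data, where $\kappa$ is the condition number of the covariances and $\Delta>0$ is the relative gap. The best bound of this kind known to us is about $k\sqrt{\kappa/\Delta}$ [4]. We give a randomized algorithm that needs $k\sqrt K$ products per digit of accuracy, in exact arithmetic and up to logarithmic factors. Here $1/K$ is the relative distance from the input to an ill-posed one.

We show that $\max\{\kappa,1/\Delta\}\le K\le4\kappa/\Delta$, and that the gain over [4] can be quadratic. By a known lower bound, $k\sqrt K$ is optimal as a function of $k$ and $K$, up to logarithms. A finer form of the bound charges each canonical pair only for its own gaps. For every ridge-regularized input with rank-deficient views, it saves a factor $(1-\sigma_{k+1}^2)^{-1/2}$, where $\sigma_{k+1}$ is the next canonical correlation. For Gaussian data with proportional dimensions and cross-covariance of bounded rank, the gap multiplies only an averaged condition number. We do not improve the worst case as a function of $k,\kappa,\Delta$ alone.

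**Notations** Let $X\in\mathbb R^{d_x\times n}$, $Y\in\mathbb R^{d_y\times n}$ and $d=d_x+d_y$. For ridge parameters $r_x,r_y\ge0$, put
$$C_{xx}=\tfrac1nXX^\top+r_xI,\qquad C_{yy}=\tfrac1nYY^\top+r_yI,\qquad C_{xy}=\tfrac1nXY^\top .$$
Both covariances are assumed positive definite. Write $\kappa=\max\{\kappa(C_{xx}),\kappa(C_{yy})\}$ and $\mathrm{nnz}=\mathrm{nnz}(X)+\mathrm{nnz}(Y)+n+d$. The norm $\|\cdot\|$ is spectral. The $i$-th largest eigenvalue is $\lambda_i(\cdot)$, taken to be zero if $i$ exceeds the dimension.

Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$, padded with zeros. Complete the canonical vectors to a $C_{xx}$-orthonormal basis $(u_i)$ and a $C_{yy}$-orthonormal basis $(v_i)$. Then
$$C_{xx}^{-1}=\sum_iu_iu_i^\top,\qquad C_{yy}^{-1}=\sum_iv_iv_i^\top,\qquad C_{xy}=C_{xx}\Big(\sum_i\sigma_iu_iv_i^\top\Big)C_{yy}.\tag{1}$$
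The targets are $U=(u_1,\dots,u_k)$ and $V=(v_1,\dots,v_k)$. We assume $\sigma_k>\sigma_{k+1}$ and set $\Delta=1-\sigma_{k+1}^2/\sigma_k^2$. We also assume $k<\max\{d_x,d_y\}$, since otherwise the targets are the whole spaces. For estimates $(\Phi,\Psi)$, let $\theta$ be the largest principal angle to the target in either view, measured in the covariance inner product.

Call a triple of matrices *ill-posed* if a covariance is not positive definite or if $\sigma_k=\sigma_{k+1}$. The condition number $K$ of the problem is defined by
$$\frac1K=\inf\Big\{\max\Big(\frac{\|E_x\|}{\|C_{xx}\|},\frac{\|E_y\|}{\|C_{yy}\|}\Big):(C_{xx}+E_x,\;C_{yy}+E_y,\;C_{xy})\text{ is ill-posed}\Big\},$$
where $E_x,E_y$ are symmetric. Lemma 1 shows that $\max\{\kappa,1/\Delta\}\le K\le4\kappa/\Delta$.

For $j\le k$, let $\Delta_{ji}=1-\sigma_i^2/\sigma_j^2$ if $i>k$, and $\Delta_{ji}=1$ if $i\le k$. Put $\Delta_j=\Delta_{j,k+1}$. Given an integer $0\le p\le k$, define
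$$W_j^x=\sum_i\frac{u_iu_i^\top}{\Delta_{ji}},\qquad W_j^y=\sum_i\frac{v_iv_i^\top}{\Delta_{ji}},$$
$$\chi_j=\max\big\{1/\Delta_j,\ \|C_{xx}\|\lambda_{p+1}(W_j^x),\ \|C_{yy}\|\lambda_{p+1}(W_j^y)\big\}.$$
For $j>k$, set $\Delta_j=\Delta$ and $\chi_j=\chi_k$. Both $1/\Delta_j$ and $\chi_j$ are nondecreasing in $j$, and Eq. (1) gives $\chi_j\le\kappa/\Delta_j$.

As in [1], time counts exact arithmetic operations, and a spectral decomposition of order $O(k)$ is charged $O(k^3)$. Let $\varrho\in(0,1)$ be a failure probability. The algorithm is given $\|C_{xx}\|$ and $\|C_{yy}\|$ within a factor of two, and an upper bound
$$L\ge\log_2\frac{4d\kappa}{\sigma_k\Delta\varrho}.$$
It needs no other spectral information. The symbol $\tilde O$ hides a fixed power of $L$, and never hides dependence on $\epsilon$.

**Theorem 1** *Under the assumptions above, for every $\epsilon\in(0,1)$, the algorithm LockCCA described below has the following guarantee with probability at least $1-\varrho$. It returns $\Phi\in\mathbb R^{d_x\times k}$ and $\Psi\in\mathbb R^{d_y\times k}$ with $\Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I$ and $\tan\theta\le\epsilon$, in time*
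$$\tilde O\Big(\Big(k\,\mathrm{nnz}\sqrt K+\frac{k^2d}{\sqrt\Delta}\Big)\log\frac2\epsilon\Big).\tag{2}$$
*More precisely, for every $0\le p\le k$ its time is*
$$\tilde O\Big(\sum_{j=1}^{k+p}\Big(\mathrm{nnz}\sqrt{\chi_j}+\frac{kd}{\sqrt{\Delta_j}}\Big)\log\frac2\epsilon\Big).\tag{3}$$
*A variant accesses the input only through $\tilde O(k\sqrt K\log(2/\epsilon))$ products of $C_{xx},C_{yy},C_{xy},C_{xy}^\top$ with vectors.*

**Proof** Rescale the views so that both covariances have norm in $[\frac12,1]$. This changes none of $\kappa,K,\sigma_i,\chi_j$. Let
$$A=\begin{pmatrix}0&C_{xy}\\C_{xy}^\top&0\end{pmatrix},\quad B=\begin{pmatrix}C_{xx}&0\\0&C_{yy}\end{pmatrix},\quad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad M=B^{-1/2}AB^{-1/2}.$$
A bar denotes multiplication by $B^{1/2}$, which occurs only in the analysis. The nonzero eigenvalues of $M$ are the nonzero $\pm\sigma_i$, and $J$ exchanges the corresponding eigenvectors. Let $M_l$ be $M$ with $\pm\sigma_1,\dots,\pm\sigma_l$ replaced by zero.

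Fix $p$ for now. Also fix $\beta\in[0,1]$ and a symmetric linear map $N$ with
$$\tfrac12(B+\beta I)^{-1}\preceq N\preceq2(B+\beta I)^{-1}.\tag{4}$$
Thus $N$ is a constant-accuracy ridge solver for the two views. We choose $p$, $\beta$ and $N$ at the end.

*Locking phase.* The state consists of a threshold $\tau$, a relative step $\gamma$, a number $l$ of locked vectors, and a deflated matrix $\hat A$. Initially $\tau=1$, $\gamma=1/16$, $l=0$ and $\hat A=A$. Let $h=\lceil c_0L^2\rceil$ for a large absolute constant $c_0$. In each round, put
$$\delta=\gamma\tau,\qquad \zeta=\tau+6\delta,\qquad m=k-l,$$
and perform the following steps.

1. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times(m+1)}$. For $b=\tau-2\delta$ and $b=\tau+\delta/4$, compute
$$Z_b\approx\big((\zeta-b)(\zeta B-\hat A)^{-1}B\big)^{11h}\Omega .$$
Solve each system by the block method of Lemma 2, with preconditioner $N$ and $s=\min\{d,2m+2p\}$ auxiliary Gaussian columns. These columns are drawn once per round. Stop at relative residual $\eta=2^{-c_1h}$, for a large constant $c_1$.
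2. Say that the *test passes* if $Z_{\tau-2\delta}$ has rank $m+1$ and all Ritz values of $(\hat A,B)$ on its range are at least $\tau-3\delta$.
3. Draw $c$ uniformly from $[\tau+\delta,\tau+2\delta]$. Let $Q'$ contain the $B$-orthonormal Ritz vectors of $(\hat A,B)$ on the range of $Z_{\tau+\delta/4}$ whose Ritz values exceed $c$. Lock them and increase $l$ accordingly. With $E=BQ'(Q'^\top\hat AQ')Q'^\top B$, replace $\hat A$ by $\hat A-E+JEJ$.
4. If $l=k$, end the phase. Otherwise, halve $\gamma$ if the test passed, and replace $\tau$ by $\tau-\delta$ if it failed.

The updates are stored in factored form. Applying any version of $\hat A$ therefore costs one product with $A$ and $O(kd)$ further operations.

Let $\hat M=B^{-1/2}\hat AB^{-1/2}$ and $\xi=\|\hat M-M_l\|$. We show by induction that each round starts with
$$\sigma_{k+1}\le\tau,\qquad\sigma_{l+1}\le\tau+4\delta,\qquad\gamma\ge\Delta/24,\qquad\xi\le2^{-c_2L},\tag{5}$$
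where $c_2$ can be made as large as we wish by increasing $c_0$. These conditions hold initially. They imply $\tau\ge4\sigma_k/5$ and $\delta\ge\sigma_k\Delta/30$, so we may assume $\xi\le\delta/8$. Since $\lambda_{m+1}(M_l)=\sigma_{k+1}$, we obtain
$$\|\hat M\|\le\tau+5\delta,\qquad\lambda_{m+1}(\hat M)\le\tau+\delta/4.\tag{6}$$

We use the following events in each round:

- The cut $c$ is at distance at least $2^{-O(L)}$ from the spectrum of $\hat M$.
- The Gaussian blocks have norm at most $2^{O(L)}$.
- The square projections of these blocks used in Lemmas 2 and 3 have inverses of norm at most $2^{O(L)}$.

For the last event, an $s\times s$ standard Gaussian matrix has a singular value below $t$ with probability at most $s^{3/2}t$. This follows because the distance from each column to the span of the others is distributed as $|\mathcal N(0,1)|$. Each event can thus be given failure probability $2^{-CL}$, for any fixed $C$. The constants in $O(L)$ do not depend on $c_0$.

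By Lemma 3(a), $\bar Q'\bar Q'^\top$ is within $2^{O(L)-h}$ of the spectral projector of $\hat M$ above $c$. By Weyl's inequality and the Davis–Kahan theorem, it is within $2^{O(L)}(\xi+2^{-h})$ of the projector of $M_l$ above $c$. Hence the round locks exactly the indices $j>l$ with $\sigma_j>c$, all of which satisfy $j\le k$. The new deflation error obeys
$$\xi'\le2^{O(L)}(\xi+2^{-h}).\tag{7}$$

Suppose that the phase continues. Every unlocked correlation is at most $\tau+2\delta$, so either change in step 4 preserves the second condition of (5).

- If the test failed, Lemma 3(b) gives $\sigma_{k+1}\le\tau-3\delta/2+\xi\le\tau-\delta$. This preserves the first condition.
- If it passed, then $\sigma_{k+1}\ge\tau-4\delta$. Together with $\sigma_k\le\tau+2\delta$, this gives $\Delta\le12\gamma$ and preserves the third condition.

While $\gamma=1/16$, each failed test multiplies $\tau$ by $15/16$. Just after a halving we have $\sigma_{k+1}\ge\tau(1-8\gamma)$, so only $O(1)$ tests can fail before the next halving. There are consequently $O(L)$ rounds. Eq. (7) then keeps $\xi$ below $2^{O(L^2)-h}$, which proves the fourth condition for large $c_0$.

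Let $Q$ collect all $k$ locked vectors. Summing the projector errors shows that $\bar Q\bar Q^\top$ is within $2^{O(L^2)-h}$ of the projector onto the range of $B^{1/2}\binom UV$. Split $Q$ into its two views and normalize each block in its covariance inner product. This gives $(\Phi,\Psi)$ with $\sin\theta\le2^{-c_2L}$.

*Cost of the shifted systems.* Consider a round, and let $j=l+1$ and $H=B-\hat A/\zeta$. By Eqs. (4) and (6),
$$(\delta/\zeta)B\preceq H\preceq2B\preceq4N^{-1}.$$
Used alone, this estimate would produce the product of $\kappa$ and an inverse gap. We prove a better lower bound on a subspace of small codimension.

Write $x=(\sum_ia_iu_i;\ \sum_ib_iv_i)$, and let $W=\mathrm{diag}(W_j^x,W_j^y)$. Require $a_i=b_i=0$ for $l<i\le k$. Also require each block of $x$ to be orthogonal to the top $p$ eigenvectors of the corresponding block of $W$. These are at most $2m+2p$ linear constraints. Under them,
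$$x^\top W^{-1}x=\sum_i\Delta_{ji}(a_i^2+b_i^2)\ge\max\Big\{\Delta_j\,x^\top Bx,\ \frac{\|x\|^2}{2\chi_j}\Big\}.\tag{8}$$
Since $\zeta\ge\sigma_j$, we have $1-\sigma_i/\zeta\ge\Delta_{ji}/2$ for $i>k$. Therefore
$$x^\top Hx\ge\sum_{i\le l}(a_i^2+b_i^2)+\sum_{i>k}\Big(1-\frac{\sigma_i}\zeta\Big)(a_i^2+b_i^2)-\frac\xi\zeta\,x^\top Bx\ge\frac14x^\top W^{-1}x,$$
where we used $\xi\le\zeta\Delta_j/4$. With Eqs. (4) and (8), this yields
$$x^\top N^{-1}x\le16\,(1/\Delta_j+\beta\chi_j)\,x^\top Hx .$$

By Lemma 2, a solve with at most $m+1$ right-hand sides generates $\tilde O\big((m+p)\sqrt{1/\Delta_j+\beta\chi_j}\big)$ Krylov vectors. There are exactly $m+p$ indices from $l+1$ to $k+p$. By monotonicity in $j$, this count is $\tilde O(T)$, where
$$T=\sum_{j=1}^{k+p}\sqrt{1/\Delta_j+\beta\chi_j}.\tag{9}$$
The locking phase makes $O(L^3)$ such solves.

*Refinement phase.* Each sweep first rotates $\Phi$ and $\Psi$ so that $\Phi^\top C_{xy}\Psi=\mathrm{diag}(\nu_1,\dots,\nu_k)$ with $\nu_1\ge\dots\ge\nu_k\ge0$. Let $q_j$ be the $j$-th column of $\binom\Phi\Psi$. Update
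$$q_j^+=q_j+(\zeta B-\hat A)^{-1}(A-\nu_jB)q_j ,\tag{10}$$
where $\zeta$ and $\hat A$ are those at the start of the round that locked $j$. Then normalize the two views again.

Indices locked together share one block solve, with the same auxiliary columns and tolerance $\eta$ as before. A sweep therefore generates $\tilde O(T)$ Krylov vectors and requires no new random event.

Let $P$ project onto the range of $B^{1/2}\mathrm{diag}(U,V)$, and let $P^\perp=I-P$. Put $e=\|P^\perp(\bar q_1,\dots,\bar q_k)\|_F$. This quantity is unchanged by the rotations, and $\sin\theta\le e\le\sqrt{2k}\sin\theta$. The projector $\Pi$ onto the range of $B^{1/2}\mathrm{diag}(\Phi,\Psi)$ satisfies $\|\Pi-P\|\le e$. Since $P$ commutes with $M$,
$$|\nu_j-\sigma_j|\le2e,\qquad\|(M-\nu_j)\bar q_j\|=\|(I-\Pi)M\bar q_j\|=O(e).$$
Each $M_l$ also commutes with $P$, and agrees with $M$ on the range of $P^\perp$. Eq. (10) thus gives
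$$P^\perp\bar q_j^+=(\zeta-\nu_j)(\zeta-M_l)^{-1}P^\perp\bar q_j+w_j,\qquad\|w_j\|\le2^{O(L)}(\xi+\eta)e .$$

In the round that locked $j$, we had $\sigma_{k+1}\le\tau$ and $\tau+\delta<\sigma_j\le\tau+4\delta$. On the range of $P^\perp$, the displayed operator therefore has norm at most $(5\delta+2e)/(6\delta)\le6/7$. The whole update has norm $2^{O(L)}e$, so normalization increases the error by a factor at most $1+2^{O(L)}e$. For large $c_2$ we conclude that $e^+\le0.9e$. After $O(\log(2/\epsilon))$ sweeps, $\tan\theta\le\epsilon$.

*Total cost.* The algorithm takes $\tilde O(T\log(2/\epsilon))$ steps. Each consists of $O(1)$ products with $A,B,N$ and $O(kd)$ other operations.

Choose $\beta=\min\{1,(\mathrm{nnz}/(kd))^2\}$. Let $N$ be $O(\beta^{-1/2})$ steps of Chebyshev iteration for $B+\beta I$, started at zero. This is a polynomial in $B$ satisfying Eq. (4). A step now costs $O(\mathrm{nnz}+kd)=O(\mathrm{nnz}/\sqrt\beta)$. Since $1/\Delta_j\le\chi_j$, multiplying by Eq. (9) proves (3) for the fixed $p$.

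LockCCA interleaves the runs for $p=0,1,2,4,\dots,k$ and returns the first output. This costs a factor $O(\log(2k))$. Rounding $p$ up to this list at most doubles the number of extra terms in (3) and cannot increase $\chi_j$. A union bound over all runs and rounds gives failure probability at most $\varrho$.

For $p=k$, Lemma 1 gives $\chi_j\le K$, which proves (2). The choice $p=k$, $\beta=1$, $N=I$ gives $T=O(k\sqrt K)$ and proves the last claim. $\square$

**Remark** Up to logarithms, Theorem 1 of [1] and the earlier result of [2] give time $(k\,\mathrm{nnz}\sqrt\kappa+k^2d)/\Delta$. Here we credit [1] with the $\sqrt\kappa$ supported by its Lemma 2. LazyCCA [4] replaces $\Delta$ by $\sqrt\Delta$, and momentum methods aim at the same rate [5, 6, 7]. These analyses multiply a number of outer steps by the worst-case cost of a covariance solve.

Eq. (2) never exceeds the bound of [4], apart from logarithmic factors, which we have not optimized. Lemma 1 gives inputs with $K\asymp\kappa\asymp1/\Delta$. On these, the earlier bound is $kK$ products and ours is $k\sqrt K$. When $K\asymp\kappa/\Delta$, Eq. (2) brings no gain, although Eq. (3) still may. We make no claim about finite precision.

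The dependence on $k$ and $K$ is optimal up to logarithms for algorithms that use only products with the three covariance matrices. Simchowitz, El Alaoui and Recht [13] show that, for $g\le1/2$ and dimension polynomial in $k$ and $1/g$, accurately finding a top-$k$ eigenspace with relative gap $\Omega(g)$ requires $\Omega(k/\sqrt g)$ adaptive products. Take $C_{xx}=C_{yy}=I$ and let $C_{xy}$ be a scaled copy of their matrix. Lemma 1 then gives $K=O(1/g)$.

Eq. (9) also accommodates stochastic solvers that are linear in the right-hand side once their random choices are fixed. Suppose such a solver $N_0$ for $B+\beta I$ has relative mean squared error $\varrho/(4d)$ in the energy norm. Summing over an orthonormal basis and applying Markov's inequality shows that $(N_0+N_0^\top)/2$ satisfies Eq. (4) with probability at least $1-\varrho$. Its transpose has the same order of cost, by the transposition principle.

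Several ingredients are due to others. Shift-and-invert with a descending shift is used in [3, 4, 8]. Locking, deflation and rates depending on individual gaps are classical [14]. The removal of outlying eigenvalues by block conjugate gradients comes from O'Leary [10], and random auxiliary columns are analyzed in [11]. Conditioning as inverse distance to ill-posedness follows Demmel [12]. The closest idea is that of Golub and Ye [9], whose asymptotic rate for one eigenvector depends on the spectrum of $A-\lambda B$. Our contribution is the global top-$k$ bound, its relation to $K$, and the estimates below.

**Theorem 2** *The quantities in Eq. (3) satisfy the following bounds, where $C,c>0$ are absolute constants.*

*(a) If $r_x,r_y>0$ and $\kappa_r=\max\{\|C_{xx}\|/r_x,\|C_{yy}\|/r_y\}$, then for all data and all $p$,*
$$\chi_j\le\kappa_r\,(1-\sigma_{k+1}^2)/\Delta_j .$$
*If both $XX^\top$ and $YY^\top$ are singular, then $\kappa_r=\kappa$.*

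*For the remaining parts, let $r_x=r_y=0$, $d_0=\min\{d_x,d_y\}$ and $p\le\min\{k,d_0/2\}$. Write $X=S_x^{1/2}Z_x$ and $Y=S_y^{1/2}Z_y$ with fixed positive definite $S_x,S_y$. Define*
$$\kappa_0=\max_{z\in\{x,y\}}\kappa(S_z),\qquad\bar\kappa=\max_{z\in\{x,y\}}\frac{\|S_z\|\operatorname{tr}S_z^{-1}}{d_z},\qquad\frac1{\bar\Delta_j}=\frac1{d_0}\sum_{i\le d_0}\frac1{\Delta_{ji}} .$$

*(b) Suppose that the data are random and satisfy the standing assumptions almost surely. Suppose that, for each $z\in\{x,y\}$, their law is invariant under $Z_z\mapsto OZ_z$ for every orthogonal $O$ fixing a given $p$-dimensional subspace pointwise. Then with probability at least $1-\varrho$, for all $j\le k$,*
$$\chi_j\le C\log\frac{2k}\varrho\cdot\max_z\kappa(Z_zZ_z^\top)\cdot\Big(\frac{\bar\kappa}{\Delta_j}+\frac{\kappa_0}{\bar\Delta_j}\Big).$$

*(c) Suppose that there are $n\ge2d$ independent samples from a nondegenerate centered Gaussian law, with covariances $S_x,S_y$ and cross-covariance of rank at most $p$. Then with probability at least $1-2\varrho-Ce^{-cn}$,*
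$$\sum_{j=1}^{k+p}\sqrt{\chi_j}\le C\sqrt{\log\frac{2k}\varrho}\,\Big(\sqrt{\bar\kappa}\sum_{j=1}^{k+p}\Delta_j^{-1/2}+(k+p\sqrt k)\sqrt{\frac{\kappa_0n}{\varrho d_0}}\Big).$$

**Proof** It suffices to treat the $x$-view.

(a) Let $D=C_{xy}C_{yy}^{-1}C_{xy}^\top$. Since $D\preceq XX^\top/n$, Eq. (1) gives
$$\sum_i\frac{u_iu_i^\top}{1-\sigma_i^2}=(C_{xx}-D)^{-1}\preceq\frac I{r_x}.$$
On $[0,\sigma_j^2)$, the function $t\mapsto(1-t)/(1-t/\sigma_j^2)$ is nondecreasing and at least one. Hence $(1-\sigma_i^2)/\Delta_{ji}\le(1-\sigma_{k+1}^2)/\Delta_j$ for every $i$. It follows that
$$\|W_j^x\|\le\frac{1-\sigma_{k+1}^2}{r_x\Delta_j}.$$
Also $1-\sigma_{k+1}^2\ge1-\sigma_1^2\ge r_x/\|C_{xx}\|$, so the asserted bound is at least $1/\Delta_j$.

(b) Let $\tilde C=Z_xZ_x^\top/n$ and $\tilde W=S_x^{1/2}W_j^xS_x^{1/2}$. Then $\tilde W$ is the matrix $W_j^x$ of the pair $(Z_x,Z_y)$, and
$$\|\tilde W\|\le\frac{\|\tilde C^{-1}\|}{\Delta_j},\qquad\operatorname{tr}\tilde W\le\frac{d_x\|\tilde C^{-1}\|}{\bar\Delta_j}.$$
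The second inequality uses that all weights $1/\Delta_{ji}$ are at least one, with equality for $i>d_0$.

By invariance, we may apply to $Z_x$ an independent Haar rotation $O_1$ on the complement of the fixed subspace, and condition on the unrotated data. This conjugates $\tilde W$ and preserves the $\sigma_i$ and the spectrum of $\tilde C$. Let $R$ be an orthonormal basis of that complement. Restricting $W_j^x$ to the vectors $w$ with $S_x^{-1/2}w$ in the range of $R$ gives
$$\lambda_{p+1}(W_j^x)\le\big\|S_x^{-1/2}R\;O_1\,(R^\top\tilde WR)^{1/2}\big\|^2 .$$
Apply Lemma 4 in dimension $d_x-p\ge d_x/2$. Except with probability $\varrho/(2k)$, the right side is at most
$$C\log\frac{2k}\varrho\cdot\|\tilde C^{-1}\|\Big(\frac{\operatorname{tr}S_x^{-1}}{d_x\Delta_j}+\frac{\|S_x^{-1}\|}{\bar\Delta_j}\Big).$$
Multiply by $\|C_{xx}\|\le\|S_x\|\|\tilde C\|$ and take a union bound over $j$ and the two views. The term $1/\Delta_j$ in $\chi_j$ is covered because $\bar\kappa\ge1$.

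(c) The invariance in (b) holds for any $p$-dimensional subspace containing the range of the whitened population cross-covariance. A standard Gaussian matrix with $n$ columns and at most $n/2$ rows has all singular values in $[c\sqrt n,C\sqrt n]$, except with probability $2e^{-cn}$ [17]. Applied to $Z_x$ and $Z_y$, this gives $\kappa(Z_zZ_z^\top)=O(1)$.

The rows of $R^\top Z_x$ and $Z_y$ together form another such matrix. Hence the largest sample correlation between these two blocks is at most $1-c$. By the min-max principle, $\sigma_{k+1}^2\le\sigma_{p+1}^2\le1-c$.

Put $x_i=\sigma_i^2$. For $j\le k<i$,
$$\frac1{\Delta_{ji}}=\frac1{1-x_i}\Big(x_j+\frac{x_j(1-x_j)}{x_j-x_i}\Big).$$
Lemma 5 and Markov's inequality give $\sum_{j\le k}1/\bar\Delta_j\le Ckn/(\varrho d_0)$, except with a further probability $\varrho$. By the Cauchy–Schwarz inequality,
$$\sum_{j\le k}\bar\Delta_j^{-1/2}+p\,\bar\Delta_k^{-1/2}\le(k+p\sqrt k)\sqrt{\frac{Cn}{\varrho d_0}} .$$
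Combining this with (b) proves the claim. $\square$

**Remark** Part (a) needs no distributional assumption. For example, fix data in which both views have rank $n$, with $k<n<\min\{d_x,d_y\}$, and let $r_x=r_y=r\to0$. Then $\kappa\asymp1/r$ and $1-\sigma_{k+1}^2=O(r)$. The term proportional to $\mathrm{nnz}$ improves on that of [4] by a factor of order $\sqrt\kappa$.

Part (b) with $p=0$ covers any prescribed covariances and correlations when the whitened canonical directions are uniformly oriented. Suppose that the covariance eigenvalues are evenly spaced in $[1/\kappa,1]$, that the remaining squared correlations are evenly spaced in $[0,\sigma_{k+1}^2]$, and that the dimension is large enough. Then $\bar\kappa$ and $1/\bar\Delta_j$ are logarithmic. The factor $k\sqrt{\kappa/\Delta}$ becomes $k(\sqrt\kappa+\Delta^{-1/2})$, up to logarithms.

**Lemma 1** *We have $\max\{\kappa,1/\Delta\}\le K\le4\kappa/\Delta$. If $p=k$, then $\chi_k\le K$. For any $\kappa\ge1$ and $\Delta\in(0,1]$, there are inputs with $K\le\max\{\kappa,4/\Delta\}$.*

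**Proof** Making a covariance singular shows that $K\ge\kappa$.

Suppose $d_x>k$, and let
$$H_0=C_{xx}-\sigma_k^{-2}C_{xy}C_{yy}^{-1}C_{xy}^\top .$$
In the basis $(u_i)$, its quadratic form is diagonal with entries $1-\sigma_i^2/\sigma_k^2$. So $H_0$ has exactly $k$ nonpositive eigenvalues, of which at most $k-1$ are negative. Let $\mu>0$ be its next eigenvalue, with unit eigenvector $w$.

Take $E_x=-\mu ww^\top$. The matrix $H_0+E_x$ has $k+1$ nonpositive eigenvalues, of which at most $k-1$ are negative. If $C_{xx}+E_x$ is positive definite, Sylvester's law of inertia shows that the $k$-th and $(k+1)$-st perturbed correlations both equal $\sigma_k$. The perturbed triple is ill-posed in either case, and thus
$$K\ge\|C_{xx}\|/\mu.\tag{11}$$
Testing $H_0$ on the span of $u_1,\dots,u_{k+1}$ gives $\mu\le\Delta\|C_{xx}\|$. At least one view has dimension above $k$, so $K\ge1/\Delta$.

Now let $t$ be the maximum of $z^\top W_k^xz$ over unit vectors with $U^\top z=0$, and let $z$ attain it. Then $\lambda_{k+1}(W_k^x)\le t$. The vector $x=W_k^xz$ lies in the span of the $u_i$ with $i>k$, and satisfies $x^\top H_0x=z^\top x=t$. For any $y=\alpha x+Ua$,
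$$y^\top H_0y\le\alpha^2t,\qquad\|y\|^2\ge(z^\top y)^2=\alpha^2t^2 .$$
These $y$ form a space of dimension $k+1$, so $\mu\le1/t$. Eq. (11) gives $\|C_{xx}\|\lambda_{k+1}(W_k^x)\le K$. If $d_x=k$, this eigenvalue is zero. The same argument in the other view proves $\chi_k\le K$.

For the upper bounds, scale both covariances to norm one and let $\zeta=(\sigma_k+\sigma_{k+1})/2$. The matrix $B-A/\zeta$ is nonsingular with exactly $k$ negative eigenvalues. A perturbation that preserves this inertia and keeps $B$ positive definite leaves $\zeta$ strictly between the $k$-th and $(k+1)$-st correlations. Therefore
$$K\le\max\{\kappa,\|(B-A/\zeta)^{-1}\|\}\le\kappa\,\frac{\sigma_k+\sigma_{k+1}}{\sigma_k-\sigma_{k+1}}\le\frac{4\kappa}\Delta .$$

Finally, start with an input having identity covariances and gap $\Delta$. Add features that are uncorrelated with all other features and whose variances range from $1/\kappa$ to $1$. Then $B-A/\zeta$ splits as a direct sum, and its inverse has norm at most $\max\{\kappa,4/\Delta\}$. $\square$

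**Lemma 2** *Let $H,N$ be positive definite, with $H^{\pm1}$ and $N^{\pm1}$ of norm $2^{O(L)}$. Suppose that $H\preceq4N^{-1}$, and that $x^\top N^{-1}x\le\Lambda\,x^\top Hx$ on a subspace of codimension at most $s\le d$, where $\Lambda\ge1$. Append a standard Gaussian $G\in\mathbb R^{d\times s}$ to the right-hand sides, and run block conjugate gradients with preconditioner $N$.*

*On an event that does not depend on the right-hand sides and has probability at least $1-2^{-CL}$, each given right-hand side reaches relative residual $\eta$ in $O(\sqrt\Lambda\,(L+\log(1/\eta)))$ block steps. For block size $O(k)$, each Krylov vector costs $O(1)$ products with $H,N$ and $O(kd)$ other operations.*

**Proof** Put $\tilde H=N^{1/2}HN^{1/2}$ and $\tilde G=N^{1/2}G$. For a right-hand side $y$, put $\tilde y=N^{1/2}y$ and $x^*=\tilde H^{-1}\tilde y$.

The method minimizes the $\tilde H$-norm error over the block Krylov space [10]. It is implemented by the three-term block Lanczos recurrence for $HN$ in the $N$-inner product, discarding linearly dependent vectors and updating a block tridiagonal factorization. This gives the stated cost.

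Let $Q_0$ contain the $s$ lowest eigenvectors of $\tilde H$. By the min-max principle, the other eigenvalues lie in $[1/\Lambda,4]$. We work on the event that $\tilde G$ and $(Q_0^\top\tilde G)^{-1}$ have norm $2^{O(L)}$. Choose $a$ so that $w=x^*-\tilde Ga$ is orthogonal to $Q_0$. Then $\|w\|\le2^{O(L)}\|x^*\|$.

Let $r_t$ be the degree-$t$ Chebyshev polynomial for $[1/\Lambda,4]$, normalized by $r_t(0)=1$. Write $1-r_t(\lambda)=\lambda g_t(\lambda)$. The vector
$$x=\tilde Ga+g_t(\tilde H)(\tilde y-\tilde H\tilde Ga)$$
lies in the block Krylov space of order $t+1$, and $x^*-x=r_t(\tilde H)w$. Its relative error is at most $2^{O(L)}e^{-\Omega(t/\sqrt\Lambda)}$. The error and residual norms involved differ by factors $2^{O(L)}$, which proves the claim. $\square$

**Lemma 3** *Consider a round satisfying Eq. (6), with $\delta\ge2^{-O(L)}$, in which the random events listed in the proof of Theorem 1 hold.*

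*(a) The matrix $\bar Q'\bar Q'^\top$ is within $2^{O(L)-h}$ of the spectral projector $\hat P$ of $\hat M$ above $c$.*

*(b) The test passes if $\lambda_{m+1}(\hat M)\ge\tau-3\delta/2$, and fails if $\lambda_{m+1}(\hat M)<\tau-3\delta$.*

**Proof** Let $f(\lambda)=((\zeta-b)/(\zeta-\lambda))^{11h}$. Since $\zeta-b\le8\delta$ and $(16/15)^{11}>2$,
$$0<f(\lambda)\le1\ \text{ for }\lambda\le b,\qquad f(\lambda)\ge2^h\ \text{ for }b+\delta/2\le\lambda<\zeta .$$
Each factor $(\zeta-b)(\zeta-\hat M)^{-1}$ has norm at most $8$. For large $c_1$, the computed block therefore satisfies $\|\bar Z_b-f(\hat M)\bar\Omega\|\le1$.

Let $Q_+$ contain the top $m+1$ eigenvectors of $\hat M$, with diagonal eigenvalue matrix $D_+$. Put $F=(Q_+^\top\bar\Omega)^{-1}$, so that $\|F\|\le2^{O(L)}$. Then
$$\bar Z_bF=Q_+f(D_+)+f(\hat M)(I-Q_+Q_+^\top)\bar\Omega F+E_b,\qquad\|E_b\|\le2^{O(L)}.\tag{12}$$

(a) Take $b=\tau+\delta/4$. By Eq. (6), the middle term of Eq. (12) has norm $2^{O(L)}$. Every eigenvalue above $c$ belongs to $D_+$ and has $f\ge2^h$. The projector $\Pi$ onto the range of $\bar Z_b$ thus satisfies $\|(I-\Pi)\hat P\|\le2^{O(L)-h}$. Consequently, $\Pi\hat M\Pi$ is within $2^{O(L)-h}$ of
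$$\hat M\hat P+\hat P^\perp\Pi\,(\hat M\hat P^\perp)\,\Pi\hat P^\perp .$$
The two summands act on the ranges of $\hat P$ and $\hat P^\perp$. Their spectra there lie above and below $c$, respectively, at distance at least $2^{-O(L)}$. The spectral projector of $\Pi\hat M\Pi$ above $c$ is $\bar Q'\bar Q'^\top$, so the Davis–Kahan theorem proves (a).

(b) Take $b=\tau-2\delta$, and suppose $\lambda_{m+1}(\hat M)\ge b+\delta/2$. For a unit vector $a$, Eq. (12) shows that $y=\bar Z_bFa$ has norm at least $2^h-2^{O(L)}$. Its component on eigenvalues at most $b$ has norm $2^{O(L)}$. So $Z_b$ has full column rank, and every Rayleigh quotient on its range is at least $b-2^{O(L)-2h}\ge\tau-3\delta$. The other assertion is the min-max principle. $\square$

**Lemma 4** *Let $O$ be a Haar orthogonal matrix of order $m$, and let $F,G$ be fixed. For $t\ge0$, with probability at least $1-e^{-t^2/2}$,*
$$\|FOG\|\le\sqrt{3/m}\,(1+t/2)\,\big(\|F\|_F\|G\|+\|F\|\|G\|_F\big).$$

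**Proof** We use the Gaussian comparison of [15]. Write a standard Gaussian matrix as $\Gamma=O|\Gamma|$, where $O$ is Haar and independent of $|\Gamma|$. By rotation invariance, $\mathbb E|\Gamma|=aI$. We have $\mathbb E\operatorname{tr}|\Gamma|^2=m^2$ and $\mathbb E\operatorname{tr}|\Gamma|^4\le3m^3$, so Hölder's inequality gives $a\ge\sqrt{m/3}$.

Let $\mu=\|F\|_F\|G\|+\|F\|\|G\|_F$. The Gordon–Chevet bound states that $\mathbb E\|F\Gamma G\|\le\mu$ [16, Proposition 10.1]. The map $\Gamma\mapsto\|F\Gamma G\|$ is Lipschitz with constant $\|F\|\|G\|\le\mu/2$. Jensen's inequality and Gaussian concentration give, for $\lambda\ge0$,
$$\mathbb Ee^{\lambda a\|FOG\|}\le\mathbb Ee^{\lambda\|F\Gamma G\|}\le e^{\lambda\mu+\lambda^2\mu^2/8}.$$
Markov's inequality with $\lambda=2t/\mu$ finishes the proof. $\square$

**Lemma 5** *For $n\ge d+1$ independent samples from any nondegenerate centered Gaussian law, the unregularized squared sample correlations $x_1>\dots>x_{d_0}$ satisfy, for $k\le d_0$,*
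$$\mathbb E\sum_{j\le k<i\le d_0}\frac{x_j(1-x_j)}{x_j-x_i}\le\frac{kn}2 .$$

**Proof** By Constantine's formula [18, Theorem 11.3.2], the joint density on $1>x_1>\dots>x_{d_0}>0$ is proportional to
$$F(x)\prod_ix_i^{a}(1-x_i)^{b}\prod_{i<j}(x_i-x_j),\qquad a=\frac{|d_x-d_y|-1}2,\quad b=\frac{n-d-1}2 .$$
Here $F$ is the hypergeometric function ${}_2F_1(n/2,n/2;\max\{d_x,d_y\}/2;\cdot,\cdot)$ of two matrix arguments, evaluated at the squared population and sample correlations. It is a series of zonal polynomials with nonnegative coefficients, and these polynomials have nonnegative monomial coefficients [19]. Thus $F$ is nondecreasing in each $x_j$. It is smooth on the closed unit cube because the population correlations are below one.

Let $\varphi(x)=x(1-x)$. The product of $\varphi(x_j)$ and the density vanishes at both ends of the range of $x_j$. Integrating its derivative in $x_j$ gives
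$$0=\mathbb E\Big[1-2x_j+a(1-x_j)-bx_j+\varphi(x_j)\,\partial_j\log F+\sum_{i\ne j}\frac{\varphi(x_j)}{x_j-x_i}\Big].$$
All terms are integrable, since the Vandermonde factor cancels each denominator.

Sum over $j\le k$. A pair $i<j\le k$ contributes $1-x_i-x_j\ge-1$. The terms containing $F$ are nonnegative, and $a\ge-1/2$, $b\ge0$. The expectation in the lemma is therefore at most
$$k\Big(\frac32+b\Big)+\frac{k(k-1)}2=\frac{k(n-d+k+1)}2\le\frac{kn}2 .\qquad\square$$
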